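\documentclass[11pt,letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wbar}{\overline W}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}}
\numberwithin{equation}{section}

\title{Largest-Claim Slashing and Collateral Reuse in Liquid Restaking}
\author{Claude}
\date{Autonomous unpublished manuscript}

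\begin{document}
\maketitle

\begin{abstract}
Reused collateral cannot pay every service it backs when they are slashed together, and a protocol rarely knows which services fail together.  We show that the protocol can divide the collateral almost efficiently without this knowledge.  In our model, services value expected recovery, and allocators who know the joint law of slashing compete for proportional reward pools with no background stake.  The \emph{largest-claim rule} permits full reuse, gives each claim a small random discount that vanishes at full exposure, and makes each pool pay only its largest discounted claim.  The rule depends only on the number $m$ of positions, an accuracy $\eps\le1/2$, and a bound on risk aversion.

A pure Nash equilibrium exists for every joint law.  If no allocator holds more than a share $s<1$ of any position, the equilibrium is unique.  With expected-utility allocators, it then gives \emph{every} service an expected recovery within a factor $(1-s)^2(1-\eps)^2$ of what it would obtain in a complete market for all $2^m$ slash scenarios.  For a wider class of smooth risk costs, including entropic and strictly monotone mean--variance costs, the outcome is in an approximate core and is close to that benchmark on average.  With risk-neutral allocators, the guarantee for every service extends to partial slashing.

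Reuse caps and haircuts cannot do this.  Under any cap and any recovery rule whose total payment has a fixed Lipschitz constant in exposure, there are markets in which every pure equilibrium leaves some service with at most $8/(m-1)$ of its benchmark recovery.  This holds even if the designer knows the slash probabilities and their full covariance matrix.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A service that buys security through restaking pays for a claim on someone else's capital.  When a specified failure occurs, the capital is \emph{slashed}, and the proceeds can compensate the service and its users.  The capital is managed by pools, called \emph{allocators}, which decide how much of it to expose to each \emph{slashable position}.

Protocols have two basic architectures to choose from.  \emph{Unique stake} reserves each unit of capital for one position.  Every claim is honored, but a slashed service can reach only its own slice while the rest sits idle.  \emph{Shared collateral} lets one unit back many positions.  Each service can reach more capital, but what it collects depends on who else fails at the same time.  \citet{zhang2026} place these designs at the two ends of a range of reuse caps and describe the correlated gross claims that competing allocators create.  They leave open how the claims should be settled and how recovery designs compare.  We ask whether one design can capture the full value of reuse when the protocol does not know how failures are related.

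An example shows what is at stake.  There are $m$ positions with equal rewards and one unit of capital.  With a small probability $a$, all positions fail together.  Each position except the first also fails alone with probability $a$.  The efficient arrangement gives the first position the whole pool in the common failure, so that every position recovers $a$ in expectation.  Unique stake gives the first position about $a/m$, and so does full reuse with pro-rata haircuts.  The protocol could repair this by making the first position senior, but it does not know which position is the special one.

\paragraph{Exposure as a signal of priority.}
Allocators can supply the missing information through the exposures they already choose.  Suppose that a pool pays only its largest claim.  In the example, exposure to the first position is then the cheapest to increase, so allocators favor it, and this makes it senior.  Two obstacles remain.  When rewards are high, every exposure reaches the size of the pool and the signal disappears.  In addition, efficiency often requires tied positions to share priority in specific unequal proportions.  One small discount removes both obstacles.

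\paragraph{Approach and results.}
Let allocator $i$ have capital $W_i$ and exposure $x_{ij}\in[0,W_i]$ to position $j$.  When the set $F$ of positions is slashed, the \emph{largest-claim rule} makes the allocator pay
\begin{equation}
\label{eq:intro-rule}
\max_{j\in F}\;x_{ij}\Bigl(1-\xi_j\sqrt{1-x_{ij}/W_i}\Bigr)
\end{equation}
to the position that attains the maximum.  The $\xi_j$ are independent draws from a narrow interval just below $\eps^2$.  Rewards remain proportional to exposure, and nobody reports anything.

Our benchmark is the Arrow--Debreu market in which each service spends its reward pool on scenario-contingent payments so as to maximize expected recovery.  Let $Y_j^\star$ be the expected recovery of position $j$ in that market, and let $Y_j$ be its expected recovery at a Nash equilibrium under \eqref{eq:intro-rule}.  Assume that allocators know the law of $F$ and maximize expected utility with bounded risk aversion, that there is no background stake, and that no allocator holds more than a share $s<1$ of any position.  Theorem~\ref{thm:main} shows that
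\begin{equation}
\label{eq:intro-main}
\lambda^2\,Y_j^\star\le Y_j\le\lambda^{-2}\,Y_j^\star
\quad\text{for every }j,
\qquad \lambda=(1-s)(1-\eps).
\end{equation}
The factor does not depend on the law, the rewards, or the number of positions.  The share $s$ is an equilibrium quantity, but it is observable, and it is at most $1/N$ when each type of allocator occurs at least $N$ times.

\paragraph{Contributions.}
Besides \eqref{eq:intro-main}, we prove three results.  First, with risk-neutral allocators, every reuse cap combined with a Lipschitz recovery rule can miss the benchmark by a factor $(m-1)/8$ in all pure equilibria, even when the covariance matrix is known.  Second, for the smooth risk costs of Definition~\ref{def:regular}, no coalition can raise the recoveries of all its services by more than a factor $\lambda^{-2}$ by writing its own contracts.  Third, for risk-neutral allocators \eqref{eq:intro-main} extends to random partial slashing.  If these allocators are also identical, every service obtains at least $\lambda^2$ times its recovery under unique stake, and the gain can be of order $m$.

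Section~\ref{sec:context} reviews earlier work and Section~\ref{sec:model} sets up the model.  Section~\ref{sec:architecture} proves the lower bound and defines the rule.  Sections~\ref{sec:individual}, \ref{sec:equilibrium} and~\ref{sec:planner} move from one allocator to equilibrium and then to the benchmark.  Section~\ref{sec:discussion} describes the limits of the results.

\section{Protocol Context and Related Work}
\label{sec:context}

The question comes from restaking, has an older counterpart in insurance, and is answered with tools from proportional allocation and submodular optimization.

\subsection{Restaking and slashing rules}

We take the allocators, reuse caps and reward rule from \citet{zhang2026}.  Their allocators are charged for gross claims, which may exceed capital, and ours are charged for what they actually pay.  \citet{deb2024} propose paying slashed stake to harmed parties, which motivates our use of recovery as the good that services buy.  \citet{durvasula2024}, \citet{chitra2024} and \citet{barzur2025} study attacks and cascades under reuse.

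The closest rule in form is the max-scheme of \citet{chitra2025}, which slashes an attacker by the largest of several per-service factors.  They derive it as a minimal penalty and analyze Sybil attacks.  Our concern is which service receives the payment and how that choice affects exposure.  Theorem~\ref{thm:lower} shows that taking a maximum is not enough for this purpose.

\subsection{Sharing limited capital among correlated claims}

A multiline insurer with limited liability also backs correlated claims with one pool.  \citet{ibragimov2010} price its policies under pro-rata default, and \citet{ibragimov2018} show that separate single-line insurers can prevail when risks are asymmetric or correlated.  \citet{boonen2019} derives equilibrium recovery rules for risk-averse policyholders with exchangeable risks.  \citet{chao1987} show how priority contracts can substitute for spot markets.  These analyses treat the distribution of risk as known when contracts are priced.  General implementation theory \citep{maskin1999} would instead ask informed participants to announce the environment, here a law with $2^m-1$ parameters.  Our rule leaves the allocators' actions and the reward formula unchanged.

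\subsection{Proportional sharing and polymatroids}

The benchmark is a program of the type introduced by \citet{eisenberg1959}.  Proportional sharing supports such programs for price takers \citep{kelly1997}, and strategic participants perceive prices distorted by their market shares \citep{johari2004}.  On a polymatroid, the solution is the lexicographically optimal base of \citet{fujishige1980}; see also \citet{jain2010}.  The expected largest claim is a Lov\'asz extension \citep{lovasz1983}, whose duality with that base is classical \citep{bach2013}.  Smoothing a maximum by noise is standard in discrete choice \citep{hofbauer2002}, and our uniqueness argument follows \citet{rosen1965}, \citet{xu2022} and \citet{zhang2026}.  Our contribution is a single rule, independent of the law, that leads heterogeneous and capital-constrained suppliers to approximately the right base.

\section{Model}
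\label{sec:model}

\subsection{Capital, exposure, and recoveries}

There are $n\ge2$ allocators and a set $[m]=\{1,\ldots,m\}$ of positions, one for each service.  For a vector $v$ and a set $T$, write $v(T)=\sum_{j\in T}v_j$.  Allocator $i$ has capital $W_i>0$, and $\Wbar=\sum_iW_i$.  Under a reuse cap $\kappa\in[1,m]$, it chooses an exposure vector in
\[
\cX_i(\kappa)=\Bigl\{x_i\in[0,W_i]^m:\ \sum\nolimits_jx_{ij}\le\kappa W_i\Bigr\}.
\]
Unique stake is $\kappa=1$ and full reuse is $\kappa=m$.  Let $X_j=\sum_ix_{ij}$.

A random set $F\subseteq[m]$ is then slashed.  Its law is arbitrary, except that $\Prob(j\in F)>0$ for all $j$, and it is known to the allocators.  A \emph{contract} for allocator $i$ is a random payment vector $y_i\ge0$ with
\[
y_{ij}=0\ \text{ for }j\notin F,
\qquad
L_i:=\sum\nolimits_jy_{ij}\le W_i.
\]
We call $L_i$ the \emph{loss} and $Y_j=\sum_i\E[y_{ij}]$ the \emph{recovery} of position $j$.  A \emph{recovery rule} maps the exposure profile, the set $F$, and a random seed independent of $F$ to contracts with $y_{ij}\le x_{ij}$.  Slash fractions equal one until Section~\ref{sec:partial}.

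\subsection{Rewards and private payoffs}

Position $j$ divides a reward pool $R_j>0$ in proportion to exposure, and there is no background stake.  With the convention $0/0=0$, allocator $i$ receives
\begin{equation}
\label{eq:payoff}
u_i(x)=\sum_jR_j\frac{x_{ij}}{X_j}-\cR_i(L_i).
\end{equation}
Equilibrium always means pure Nash equilibrium.  We assume throughout that all risk costs $\cR_i$ satisfy the following condition for a common $A\ge0$.

\begin{definition}[Regular risk cost]
\label{def:regular}
The cost $\cR_i$ is \emph{$A$-regular} if for each loss $L$ there is a positive nondecreasing function $\mu$ on $[0,W_i]$, the \emph{marginal weight at $L$}, such that $\log\mu$ is $(A/W_i)$-Lipschitz and all losses $L'$ satisfy
\begin{equation}
\label{eq:regular}
0\le\cR_i(L')-\cR_i(L)-\E[\mu(L)(L'-L)]=o\bigl(\lVert L'-L\rVert_\infty\bigr).
\end{equation}
\end{definition}

An \emph{expected-utility} allocator has $\cR_i(L)=\E[v_i(L)]$ with $\mu=v_i'$, so $A/W_i$ bounds its absolute risk aversion.  The \emph{risk-neutral} case is $v_i(l)=l$.  The entropic cost $\theta^{-1}\log\E[e^{\theta L}]$ is regular with $A=\theta W_i$.  The mean--variance cost $\E[L]+\frac\eta2\Var(L)$ has $\mu(l)=1+\eta(l-\E[L])$.  It is regular in the strictly monotone range $\eta W_i\Prob(F\ne\emptyset)<1$, with $A=\eta W_i/(1-\eta W_i\Prob(F\ne\emptyset))$.

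By \eqref{eq:regular}, a regular cost is convex, nondecreasing and continuous in the supremum norm.  Moreover, if a loss $\bar L$ is a conditional expectation of $L$, then $\E[\mu(\bar L)(L-\bar L)]=0$ for the marginal weight at $\bar L$, and so
\begin{equation}
\label{eq:averaging}
\cR_i(\bar L)\le\cR_i(L).
\end{equation}

\subsection{The complete-market benchmark}

A planner who knows the law and the risk costs chooses arbitrary contracts to maximize
\begin{equation}
\label{eq:planner}
\sum_jR_j\log Y_j-\sum_i\cR_i(L_i).
\end{equation}

\begin{proposition}[Benchmark prices]
\label{prop:benchmark}
A maximizer $y^\star$ exists, and its recovery vector $Y^\star>0$ is unique.  Let $z_j^\star=R_j/Y_j^\star$.  Each $y_i^\star$ maximizes $\sum_jz_j^\star\E[y_{ij}]-\cR_i(L_i)$ over all contracts.  Almost surely, it pays only members of $F$ whose price equals $Z^\star=\max_{j\in F}z_j^\star$.  For an expected-utility allocator, $L_i^\star$ maximizes $Z^\star l-v_i(l)$ over $l\in[0,W_i]$ almost surely on $\{F\ne\emptyset\}$.
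\end{proposition}

\begin{proof}
By \eqref{eq:averaging}, it suffices to consider contracts that depend only on $F$.  These form a compact set on which \eqref{eq:planner} is upper semicontinuous and somewhere finite.  Strict concavity of the logarithm makes $Y^\star$ unique.  Moving $y_i^\star$ slightly toward another contract and using convexity of $\cR_i$ gives the profit-maximization property.  Redirecting a payment to a higher-priced member of $F$ would raise revenue without changing the loss.  Under expected utility, the profit can be maximized separately in each scenario.
\end{proof}

This is a competitive equilibrium.  Price a unit paid in scenario $B$ at $\Prob(F=B)\max_{j\in B}z_j^\star$.  Allocators then maximize profit, and service $j$ spends exactly $R_j$ on the scenarios in which its expected recovery is cheapest.

\section{Collateral Architecture and Recovery}
\label{sec:architecture}

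We first show that the usual instruments cannot approach the benchmark.  The way they fail suggests the new rule.

\subsection{Limits of reuse caps and haircuts}

Call a recovery rule \emph{$\Lambda$-Lipschitz} if, in every scenario, each $L_i$ is $\Lambda$-Lipschitz in $x_i$ for the $\ell_1$ norm.  The division of $L_i$ among positions is unrestricted.  Pro-rata haircuts and priority waterfalls have $L_i=\min\{W_i,x_i(F)\}$ and are $1$-Lipschitz.  So is any rule with $L_i=\max_{j\in F}x_{ij}$.

\begin{theorem}[Linear loss under Lipschitz rules]
\label{thm:lower}
Let $m\ge3$ and $\Lambda\ge1$, and consider $n\ge2$ risk-neutral allocators with unit capital.  There are rewards and $m-1$ slash laws, all with the same marginals and covariance matrix, with the following property.  For every cap $\kappa$ and every $\Lambda$-Lipschitz recovery rule, there is one of these laws under which every equilibrium has a position with
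\[
Y_j\le\frac{8}{m-1}\,Y_j^\star.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the markets.}
Let $M=[m-1]$, let $R_j=1$ on $M$, and let $R_m=1/m$.  For $h\in M$ and small $a>0$, define $\Prob_h$ by the following exclusive alternatives.
\begin{itemize}
\item With probability $a$, $F$ consists of $h$ and a uniformly random subset of $M\setminus\{h\}$.
\item With probability $a/4$, $F=M\setminus\{h\}$.
\item For each $j\in M\setminus\{h\}$, with probability $a/4$, $F=\{j\}$.
\item With probability $a$, $F=\{m\}$.  In all remaining cases, $F=\emptyset$.
\end{itemize}
Every position fails with probability $a$, every pair in $M$ fails with probability $a/2$, and $m$ fails only alone.  The first two moments therefore do not depend on $h$.

For small $a$ we have $Y_j^\star\le na<R_j$, so all benchmark prices exceed one.  By Proposition~\ref{prop:benchmark}, every nonempty scenario then gives the whole capital $n$ to its highest-priced members.  Thus $Y_m^\star=na$ and $Y_j^\star\ge na/4$ for $j\in M\setminus\{h\}$.  Also $Y_h^\star\ge na/4$, since otherwise $h$ would have the strictly highest price in $M$ and would recover $na$.

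\step{Step 2: rewards determine exposure.}
Let $x^0$ maximize $\sum_jR_j\log x_j$ on $\cX_i(\kappa)$.  Explicitly, $x^0=\kappa R/R([m])$ if $\kappa\le m-1+1/m$, and $x^0=(1,\ldots,1,\kappa-m+1)$ otherwise.  Given an equilibrium $x$, put $t_j=X_j/(nx_j^0)$ and $c=1-1/n$.  Optimality of $x^0$ gives $\sum_jR_j(t_j-1)\le0$.  By Jensen's inequality,
\[
\sum_i\frac{x_j^0}{x_j^0+X_j-x_{ij}}\ge\frac{1}{1+c(t_j-1)}
=1-c(t_j-1)+\frac{c^2(t_j-1)^2}{1+c(t_j-1)}.
\]
A deviation to $x^0$ is unprofitable and raises expected loss by at most $\Prob_h(F\ne\emptyset)$.  Summing over allocators yields
\[
\sum_jR_j\frac{c^2(t_j-1)^2}{1+c(t_j-1)}\le n\,\Prob_h(F\ne\emptyset).
\]
Hence $t_j=1+o(1)$ as $a\to0$.  Here and below, error terms are uniform in $\kappa$, the rule, $h$ and the equilibrium.

\step{Step 3: tight caps.}
If $\kappa\le m-1+2/m$, then $x_m^0\le2/m$.  For small $a$ we obtain $Y_m\le aX_m\le4an/m=4Y_m^\star/m$.

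\step{Step 4: loose caps.}
Suppose that $\kappa>m-1+2/m$.  Step 2 and the bound $x_{ij}\le1$ give $x_{ij}=1-o(1)$ for $j\in M$.  The cap then gives $x_{im}\le x_m^0+o(1)$ for all $i$, and Step 2 forces $x_{im}=x_m^0+o(1)$.  Put $b=(n-1)/n^2$.  If allocator $i$ switches to $x^0$, its marginal reward there is $b+o(1)$ on $M$.  At position $m$ it is $b/(mx_m^0)+o(1)$, where $b/m\le b/(mx_m^0)\le b/2$.

Let $\delta=\sum_{j\in M}(1-x_{ij})\ge0$ and $\delta'=\kappa-x_i([m])\ge0$, so that $x_m^0-x_{im}=\delta'-\delta$.  By concavity, the switch raises reward by at least
\[
\bigl(b/2-o(1)\bigr)\delta+\bigl(b/m-o(1)\bigr)\delta'.
\]
It raises expected loss by at most $\Lambda\Prob_h(F\ne\emptyset)(2\delta+\delta')$.  For small $a$ this forces $\delta=\delta'=0$, so every allocator plays $x^0$ under each of the laws.

Let $\varphi_h(B)$ be the expected total payment to $h$ at this profile when $F=B$.  Under $\Prob_h$ we have $Y_h=2a\,\E[\varphi_h(B)]$, where $B$ is a uniformly random subset of $M$.  Since $\sum_h\varphi_h(B)\le n$, some $h$ has $Y_h\le2an/(m-1)\le8Y_h^\star/(m-1)$.
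\end{proof}

A tight cap keeps capital from a service that could have used it at no cost to the others.  A loose cap drives exposure to a corner, where it says nothing about the law.

\subsection{The largest-claim rule}

Fix $\eps\in(0,1/2]$ and set
\[
\bar\xi=\eps^2,
\qquad
\tau=\frac{\eps^2}{(m+1)(1+A)},
\qquad
\ell(q,\xi)=q\bigl(1-\xi\sqrt{1-q}\bigr)\quad(0\le q\le1).
\]

\begin{definition}[Largest-claim rule]
\label{def:rule}
Let $\kappa=m$.  After exposures are chosen, draw $\xi_1,\ldots,\xi_m$ uniformly from $[e^{-\tau}\bar\xi,\bar\xi]$, independently of one another and of $F$.  The \emph{discounted claim} of position $j$ on allocator $i$ is $c_{ij}=W_i\,\ell(x_{ij}/W_i,\xi_j)$.  If $F\ne\emptyset$, the allocator pays $c_{ij}$ to the position $j\in F$ with the largest discounted claim, breaking ties by index, and pays nothing else.
\end{definition}

Note that $(1-\eps^2)x_{ij}\le c_{ij}\le x_{ij}$.  With $w=\sqrt{1-q}$, the derivative of $\ell$ in $q$ is
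\begin{equation}
\label{eq:slope}
\ell'(q,\xi)=1+\frac{\xi}{2w}-\frac{3\xi w}{2}.
\end{equation}
It increases strictly from $1-\xi\ge3/4$ at $q=0$ to infinity as $q\to1$.  The loss is therefore a maximum of convex functions of exposure, and the private cost $C_i(x_i)=\cR_i(L_i)$ is convex and continuous.

The next lemma says that the noise barely changes marginal costs, and that it can reverse the order of two claims only if their marginal costs are almost equal.

\begin{lemma}[Small noise]
\label{lem:noise}
Let $\mu$ be a marginal weight on $[0,W]$.  Put $g(q,\xi)=\mu(W\ell(q,\xi))\,\ell'(q,\xi)$, $g(q)=g(q,\bar\xi)$, and $\gamma=(1+A)\tau=\eps^2/(m+1)$.  Then $g(q)$ is strictly increasing on $[0,1)$.  For $q,\tilde q\in[0,1)$ and $\xi,\tilde\xi\in[e^{-\tau}\bar\xi,\bar\xi]$,
\begin{enumerate}
\item[(i)] $e^{-\gamma}g(q)\le g(q,\xi)\le e^{\gamma}g(q)$;
\item[(ii)] if $\ell(q,\xi)\ge\ell(\tilde q,\tilde\xi)$, then $g(\tilde q)\le e^{\gamma}g(q)$.
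\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity follows from \eqref{eq:slope}.  We have $0\le\ell(q,\xi)-\ell(q,\bar\xi)\le\tau$, so replacing $\bar\xi$ by $\xi$ changes $\log\mu$ by at most $A\tau$.  Also $|\xi\,\partial_\xi\ell'|=|\ell'-1|\le\ell'$, so it changes $\log\ell'$ by at most $\tau$.  This proves (i).

For (ii) we may assume $\tilde q>q$, so that $\tilde w=\sqrt{1-\tilde q}<w$.  We have $1-\ell(q,\xi)=w\bigl(w+\xi(1-w^2)\bigr)$, and the second factor increases in $w$.  Hence
\[
e^{-\tau}w\bigl(w+\bar\xi(1-w^2)\bigr)
\le1-\ell(q,\xi)
\le1-\ell(\tilde q,\tilde\xi)
\le\tilde w\bigl(w+\bar\xi(1-w^2)\bigr),
\]
which gives $w\le e^\tau\tilde w$.  Since $3\bar\xi\le1$, equation \eqref{eq:slope} gives $|w\,\partial_w\ell'|\le\ell'$, and so $\ell'(\tilde q,\bar\xi)\le e^\tau\ell'(q,\bar\xi)$.  Finally, $\ell(\tilde q,\bar\xi)\le\ell(q,\xi)\le\ell(q,\bar\xi)+\tau$, so the factor $\mu$ grows by at most $e^{A\tau}$.
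\end{proof}

\section{Individual Allocation}
\label{sec:individual}

From now on the largest-claim rule is in force.  This section considers one allocator that earns a fixed reward per unit of exposure, and we drop its index.  We show that the frequency with which it pays each position it backs is almost independent of its capital and its preferences.

\subsection{Priority shares}

Let $f(T)=\Prob(F\cap T\ne\emptyset)$.  This function is nondecreasing and submodular, with $f(\emptyset)=0$ and $f(\{j\})>0$.  For any function with these properties, a \emph{base} is a vector $\beta\ge0$ with $\beta(T)\le f(T)$ for all $T$ and with equality on the ground set.  A set is \emph{tight} if $\beta(T)=f(T)$.  We use the following theorem of \citet{fujishige1980}.

\begin{quote}
For each weight vector $\pi>0$, there is exactly one base $\beta>0$ such that every upper level set of the vector $z_j=\pi_j/\beta_j$ is tight.
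\end{quote}

Denote these vectors by $\beta(\pi)$ and $z(\pi)$.  Here $\beta_j$ is the probability that $j$ is served when higher values of $z$ have priority and ties are split suitably.  If exposure earns $\pi_j$ per unit, then $z_j$ is the implied price of a unit of expected recovery.

\begin{lemma}[Comparison of priority shares]
\label{lem:comparison}
Let $\beta$ be a base and let $U,U'\subseteq[m]$.
\begin{enumerate}
\item[(i)] If $U$ is tight, then $\beta(U\setminus U')\ge f(U\cup U')-f(U')$.  If $U'$ is tight, the reverse inequality holds.
\item[(ii)] If $c\pi\le\pi'\le c'\pi$ with $c>0$, then $c\,z(\pi)\le z(\pi')\le c'z(\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $U$ is tight, then $\beta(U\setminus U')\ge f(U)-f(U\cap U')$, and submodularity gives the first claim.  If $U'$ is tight, then $\beta(U\setminus U')=\beta(U\cup U')-f(U')$, which gives the second.

Since $z(c\pi)=c\,z(\pi)$, for (ii) it suffices to show that $\pi\le\pi'$ implies $z(\pi)\le z(\pi')$.  Suppose that $z_k(\pi)>z_k(\pi')=t$.  Let $U=\{j:z_j(\pi)>t\}$, $U'=\{j:z_j(\pi')>t\}$, and $D=U\setminus U'$, which contains $k$.  By (i), $\beta(\pi)$ has at least as much mass on $D$ as $\beta(\pi')$.  But $\beta_j(\pi)<\pi_j/t\le\beta_j(\pi')$ for every $j\in D$, a contradiction.
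\end{proof}

\subsection{Optimal exposure}

The parameter $s$ below will absorb the allocator's market power.

\begin{theorem}[Private choice selects the priority shares]
\label{thm:single}
Let $\pi>0$ and $s\in[0,1)$.  Suppose that $x$ maximizes $\tilde\pi\cdot x-C(x)$ over $[0,W]^m$, where $(1-s)\pi\le\tilde\pi\le\pi$.  Let $y$ be the resulting contract and $\mu$ the marginal weight at its loss.  With $\beta=\beta(\pi)$, $z=z(\pi)$ and $\lambda=(1-s)(1-\eps)$, every position satisfies
\begin{enumerate}
\item[(i)] $\lambda\beta_jx_j\le\E[y_j]\le\beta_jx_j/\lambda$;
\item[(ii)] if $x_j<(1-\eps)W$, then $\mu(x_j)\ge\lambda z_j$;
\item[(iii)] if $x_j>0$, then $\mu\bigl((1-\eps)x_j\bigr)\le z_j/(1-\eps)$.
\end{enumerate}
\end{theorem}

The proof shows that the allocator's payment frequencies extend to the exact priority shares of a nearby weight vector.  Lemma~\ref{lem:comparison} then transfers the conclusion to $\pi$.

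\begin{proof}
Write $q_j=x_j/W$ and $S=\{j:x_j>0\}$, and take $g$ and $\gamma$ from Lemma~\ref{lem:noise}.

\step{Step 1: no exposure equals $W$.}
Suppose that $T=\{j:q_j=1\}$ is nonempty, and lower these coordinates to $1-\delta$.  For small $\delta$, the loss falls by an amount between $e^{-\tau}\bar\xi W\sqrt\delta$ and $2W\sqrt\delta$ when $F$ meets $T$, and it is otherwise unchanged.  By \eqref{eq:regular}, the cost falls by at least a positive multiple of $\sqrt\delta$.  Revenue falls by $O(\delta)$, contradicting optimality.

\step{Step 2: active positions.}
For $j\in S$, let $\hat\beta_j$ be the probability that $j$ is paid.  Its discounted claim has a continuous distribution and is independent of the other claims, so it is almost surely untied.  The loss is locally Lipschitz in $x_j$, uniformly over scenarios.  By \eqref{eq:regular} and dominated convergence, the first-order condition is
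\[
\tilde\pi_j=\E\bigl[g(q_j,\xi_j)\,\mathbf 1\{j\text{ is paid}\}\bigr].
\]
Lemma~\ref{lem:noise}(i) gives $\hat\beta_j>0$ and
\begin{equation}
\label{eq:foc}
e^{-\gamma}g(q_j)\hat\beta_j\le\tilde\pi_j\le e^{\gamma}g(q_j)\hat\beta_j.
\end{equation}

Sort $S$ by $g(q_j)$, and cut the list into clusters wherever consecutive values have ratio greater than $e^\gamma$.  By Lemma~\ref{lem:noise}(ii), a claim in a higher cluster always exceeds a claim in a lower one.  Hence $\hat\beta(U)=f(U)$ whenever $U$ consists of a cluster and all clusters above it.  Also $\hat\beta(T)\le f(T)$ for every $T\subseteq S$.  Let $\hat z_j$ be $e^\gamma$ times the largest value of $g$ in the cluster of $j$.  Then
\begin{equation}
\label{eq:cluster}
e^\gamma g(q_j)\le\hat z_j\le e^{m\gamma}g(q_j)\qquad(j\in S).
\end{equation}

\step{Step 3: inactive positions.}
For $T\subseteq[m]\setminus S$, let $f_S(T)=f(S\cup T)-f(S)$.  Raise the coordinates $q_j$, $j\in T$, from zero to a small $\delta$.  The loss changes only when $F$ meets $T$ and misses $S$, an event of probability $f_S(T)$.  There it rises from zero to at most $W\ell(\delta,e^{-\tau}\bar\xi)$.  Letting $\delta\to0$, optimality and Lemma~\ref{lem:noise}(i) give
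\begin{equation}
\label{eq:inactive}
\tilde\pi(T)\le e^\gamma g(0)f_S(T).
\end{equation}
In particular $f_S(\{j\})>0$, so Fujishige's theorem applies to $f_S$ with weights $\tilde\pi$.  Use it to define $\hat\beta_j$ and $\hat z_j$ for $j\notin S$.  The set on which these $\hat z_j$ are largest is tight for $f_S$, and applying \eqref{eq:inactive} to that set gives
\begin{equation}
\label{eq:inactive-price}
\hat z_j\le e^\gamma g(0)\qquad(j\notin S).
\end{equation}

\step{Step 4: comparison.}
For every $T\subseteq[m]$, submodularity gives
\[
\hat\beta(T)\le f(T\cap S)+f(S\cup T)-f(S)\le f(T),
\]
with equality for $T=[m]$.  Thus $\hat\beta$ is a base.  By \eqref{eq:cluster} and \eqref{eq:inactive-price}, $\hat z$ is strictly larger on $S$ than off $S$, so Steps 2 and 3 show that all its upper level sets are tight.  Therefore $\hat\beta=\beta(\hat\pi)$ and $\hat z=z(\hat\pi)$ for the weights $\hat\pi_j=\hat z_j\hat\beta_j$.

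Off $S$ we have $\hat\pi_j=\tilde\pi_j$.  On $S$, \eqref{eq:foc} and \eqref{eq:cluster} give $\tilde\pi_j\le\hat\pi_j\le e^{(m+1)\gamma}\tilde\pi_j$.  Hence $(1-s)\pi\le\hat\pi\le e^{\eps^2}\pi$, and Lemma~\ref{lem:comparison}(ii) yields
\begin{equation}
\label{eq:transfer}
(1-s)z\le\hat z\le e^{\eps^2}z,
\qquad
(1-s)e^{-\eps^2}\beta\le\hat\beta\le\frac{e^{\eps^2}}{1-s}\,\beta.
\end{equation}

\step{Step 5: the three bounds.}
For $\eps\le1/2$, both $(1-\eps^2)e^{-\eps^2}$ and $e^{-\eps^2}/(1+\eps^{3/2}/2)$ are at least $1-\eps$.  Part (i) follows from \eqref{eq:transfer} and $(1-\eps^2)\hat\beta_jx_j\le\E[y_j]\le\hat\beta_jx_j$.

For (ii), equations \eqref{eq:cluster}, \eqref{eq:inactive-price} and \eqref{eq:transfer} give $g(q_j)\ge e^{-\eps^2}(1-s)z_j$ for every $j$.  If $q_j<1-\eps$, then \eqref{eq:slope} gives $g(q_j)\le\mu(x_j)(1+\eps^{3/2}/2)$.  For (iii), every $j\in S$ satisfies $(1-\eps^2)\,\mu((1-\eps)x_j)\le g(q_j)\le\hat z_j\le e^{\eps^2}z_j$.
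\end{proof}

An exposure vector has $m$ coordinates, whereas a contract may treat each of the $2^m$ scenarios differently.  At the prices $z(\pi)$, this extra freedom has no value.

\begin{proposition}[Exposure matches any contract]
\label{prop:replication}
For every $\pi>0$ and every contract $y'$ with loss $L'$, there is $x'\in[0,W]^m$ with
\[
\pi\cdot x'\ge\sum_jz_j(\pi)\,\E[y_j']
\qquad\text{and}\qquad
C(x')\le\cR(L').
\]
\end{proposition}

\begin{proof}
Write $z=z(\pi)$ and $\beta=\beta(\pi)$, and let $Z=\max_{j\in F}z_j$, with $Z=0$ if $F=\emptyset$.  Then $\sum_jz_j\E[y_j']\le\E[ZL']$.  Tightness gives $\Prob(Z=t)=\beta(\{j:z_j=t\})$ for $t>0$.

Partition the sample space by the value of $Z$, and replace $L'$ by its average on each cell of positive probability.  While some cell has a larger average than the cell just above it, merge the two and average again.  Each merger moves loss toward larger values of $Z$, so it cannot decrease the expected product of $Z$ and the loss.  The cell $\{Z=0\}$ has average zero and is never merged.  The process ends with a loss $h(Z)$ that is a conditional expectation of $L'$, where $h$ is nondecreasing and $\E[Zh(Z)]\ge\E[ZL']$.

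Set $x_j'=h(z_j)$.  Then $\pi\cdot x'=\sum_j\beta_jz_jh(z_j)=\E[Zh(Z)]$.  The loss at $x'$ is at most $\max_{j\in F}x_j'=h(Z)$, so monotonicity and \eqref{eq:averaging} give $C(x')\le\cR(L')$.
\end{proof}

\section{Strategic Competition and Equilibrium}
\label{sec:equilibrium}

In the game, the reward per unit of exposure depends on everyone's choices.  For a profile with $X>0$, write $s_{ij}=x_{ij}/X_j$ for the market shares and $s=\max_{i,j}s_{ij}$.

\begin{theorem}[Existence and uniqueness]
\label{thm:equilibrium}
An equilibrium exists.  All equilibria have $X>0$ and the same market shares.  If $s<1$, the equilibrium is unique.  If each type $(W_i,\cR_i)$ occurs at least $N$ times, then $s\le1/N$.
\end{theorem}

\begin{proof}
\emph{Step 1: existence.}
Replace $X_j$ by $b+X_j$ in \eqref{eq:payoff}, with $b>0$.  Payoffs are now continuous and concave in own exposure on compact convex sets, so an equilibrium exists \citep{rosen1965}.  Fix $j$ and let $i$ have the smallest exposure to it.  If $x_{ij}>W_i/2$, then $X_j>W_i/2$.  Otherwise, convexity bounds the marginal cost of raising $x_{ij}$ by $2(\max C_i-\min C_i)/W_i$, while the marginal reward is at least $R_j/(2(b+X_j))$.  In both cases $b+X_j$ has a positive lower bound independent of $b$.  Any limit point as $b\to0$ therefore has $X>0$.  Along the subsequence, the equilibrium payoffs and the payoff of each fixed deviation converge to their values under \eqref{eq:payoff}, so the limit is an equilibrium.

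\step{Step 2: linearization.}
Every equilibrium has $X>0$, since an arbitrarily small exposure would capture the pool of an empty position.  Rewards are then differentiable in own exposure.  Because $C_i$ is convex,
\begin{equation}
\label{eq:linearized}
x_i\ \text{ maximizes }\ \pi^i\cdot x_i-C_i(x_i),
\qquad
\pi^i_j=(1-s_{ij})\frac{R_j}{X_j},
\end{equation}
where $\pi^i$ is held fixed.

\step{Step 3: uniqueness.}
Let $x$ and $\tilde x$ be equilibria and put $t_j=X_j/\tilde X_j$.  Adding the optimality inequalities from \eqref{eq:linearized} and expanding gives
\[
0\le\sum_i(\pi^i-\tilde\pi^i)\cdot(x_i-\tilde x_i)
=-\sum_jR_j\Bigl[\frac{(t_j-1)^2}{t_j}\Bigl(1-\sum_is_{ij}\tilde s_{ij}\Bigr)+\sum_i(s_{ij}-\tilde s_{ij})^2\Bigr].
\]
Both terms in the bracket are nonnegative, so the shares agree.  If $s<1$, then also $t_j=1$ for all $j$.  Exchanging two allocators of the same type preserves equilibrium, so such allocators have equal shares.
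\end{proof}

\begin{proposition}[Equilibrium prices]
\label{prop:prices}
Let $x$ be an equilibrium with $s<1$.  Put $\lambda=(1-s)(1-\eps)$, $\pi_j=R_j/X_j$, $\beta=\beta(\pi)$ and $z=z(\pi)$.  The conclusions of Theorem~\ref{thm:single} hold for every allocator, and
\begin{equation}
\label{eq:budget}
R_j=z_j\beta_jX_j,
\qquad
\lambda R_j\le z_jY_j\le R_j/\lambda.
\end{equation}
Moreover, every contract $y_i'$ with loss $L_i'$ satisfies
\begin{equation}
\label{eq:profit}
u_i(x)\ge\lambda\sum_jz_j\E[y_{ij}']-\cR_i(L_i').
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:linearized}, Theorem~\ref{thm:single} applies with $\tilde\pi=\pi^i$.  Summing part (i) over allocators gives \eqref{eq:budget}.  With $x'$ from Proposition~\ref{prop:replication},
\[
u_i(x)=\pi\cdot x_i-C_i(x_i)\ge\pi^i\cdot x_i-C_i(x_i)\ge\pi^i\cdot x'-C_i(x')\ge\lambda\,\pi\cdot x'-C_i(x'),
\]
which gives \eqref{eq:profit}.
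\end{proof}

Thus each service pays about $z_j$ per unit of expected recovery, and at slightly lower prices no allocator could do better with any other contract.  The protocol never computes these prices.

\section{Planner Benchmarks and Protocol Design}
\label{sec:planner}

We compare the equilibrium first with the complete market and then with unique stake.

\subsection{Approximating the complete market}

\begin{theorem}[Near-efficient reuse for every slash law]
\label{thm:main}
Let the risk costs be $A$-regular, and let $x$ be an equilibrium of the largest-claim rule with $s<1$.  Put $\lambda=(1-s)(1-\eps)$.
\begin{enumerate}
\item[(a)] If all allocators are expected-utility allocators, then
\[
\lambda^2Y_j^\star\le Y_j\le\lambda^{-2}Y_j^\star\qquad\text{for every position }j.
\]
\item[(b)] For general regular costs,
\[
\sum_jR_j\frac{(Y_j-\lambda Y_j^\star)^2}{Y_jY_j^\star}\le2(1-\lambda)\sum_jR_j.
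\]
\item[(c)] For general regular costs, suppose that a nonempty set $J$ of positions and a set $I$ of allocators leave the market.  They write contracts $y_i'$ and agree on fees $t_i$ with $\sum_{i\in I}t_i\le R(J)$ and $t_i-\cR_i(L_i')\ge u_i(x)$ for all $i\in I$.  Then their recoveries $Y_j'=\sum_{i\in I}\E[y_{ij}']$ satisfy
\[
\sum_{j\in J}R_j\frac{Y_j'}{Y_j}\le\lambda^{-2}R(J).
\]
\end{enumerate}
\end{theorem}

For (a), we compare the equilibrium prices $z$ of Proposition~\ref{prop:prices} with the benchmark prices $z^\star$.  Positions that are overpriced relative to the benchmark would attract more supply and be served more often.  They would therefore spend more, which is impossible because their reward pools are fixed.

\begin{proof}
For (a), let $\sigma_i^-(t)$ and $\sigma_i^+(t)$ be the smallest and largest maximizers of $tl-v_i(l)$ over $[0,W_i]$, and put $\sigma^\pm=\sum_i\sigma_i^\pm$.  These functions are nondecreasing.  By convexity, $v_i'(l)>t$ implies $l\ge\sigma_i^+(t)$, and $v_i'(l)<t$ implies $l\le\sigma_i^-(t)$.

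\step{Step 1: $\lambda z\le z^\star$.}
Suppose that $\lambda z_k>z_k^\star=t$.  Let
\[
U=\{j:\lambda z_j>t\},\qquad U'=\{j:z_j^\star>t\},\qquad D=U\setminus U'\ni k.
\]
Let $E$ be the event that $F$ meets $D$ and misses $U'$, so that $\Prob(E)=f(U\cup U')-f(U')$.  By Proposition~\ref{prop:benchmark}, the benchmark pays members of $D$ only on $E$, where $Z^\star\le t$.  Hence
\[
R(D)\le t\,Y^\star(D)\le t\,\sigma^+(t)\Prob(E).
\]
For $j\in D$, Theorem~\ref{thm:single}(ii) shows that each allocator has $x_{ij}\ge(1-\eps)W_i$ or $v_i'(x_{ij})>t$.  Thus $X_j\ge(1-\eps)\sigma^+(t)\ge\lambda\sigma^+(t)$.  Since $U$ is tight for $\beta$, Lemma~\ref{lem:comparison}(i) gives $\beta(D)\ge\Prob(E)$.  By \eqref{eq:budget},
\[
R(D)=\sum_{j\in D}z_j\beta_jX_j>\frac t\lambda\sum_{j\in D}\beta_jX_j\ge t\,\sigma^+(t)\Prob(E),
\]
a contradiction.

\step{Step 2: $(1-\eps)z^\star\le z$.}
Suppose that $z_k<(1-\eps)t$ with $t=z_k^\star$.  Now let
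\[
U=\{j:z_j^\star\ge t\},\qquad U'=\{j:z_j\ge(1-\eps)t\},\qquad D=U\setminus U'\ni k,
\]
and define $E$ as before.  On $E$ we have $Z^\star\ge t$, and all highest-priced members of $F$ lie in $D$.  Hence $R(D)\ge t\,Y^\star(D)\ge t\,\sigma^-(t)\Prob(E)$.  For $j\in D$, Theorem~\ref{thm:single}(iii) gives $(1-\eps)X_j\le\sigma^-(t)$.  Since $U'$ is tight for $\beta$, we have $\beta(D)\le\Prob(E)$.  Therefore
\[
R(D)=\sum_{j\in D}z_j\beta_jX_j<t\sum_{j\in D}\beta_j(1-\eps)X_j\le t\,\sigma^-(t)\Prob(E),
\]
again a contradiction.  Part (a) now follows from \eqref{eq:budget} and
\begin{equation}
\label{eq:ratio}
\frac{Y_j}{Y_j^\star}=\frac{z_jY_j}{R_j}\cdot\frac{z_j^\star}{z_j}.
\end{equation}

\step{Step 3: general risk costs.}
Apply \eqref{eq:profit} to the benchmark contracts, sum over $i$, and use $z_j\ge\lambda R_j/Y_j$.  This gives
\[
R([m])-\sum_i\cR_i(L_i)\ge\lambda^2\sum_jR_j\frac{Y_j^\star}{Y_j}-\sum_i\cR_i(L_i^\star).
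\]
Profit maximization at the prices $z^\star$ gives
\[
R([m])-\sum_i\cR_i(L_i^\star)\ge\sum_jR_j\frac{Y_j}{Y_j^\star}-\sum_i\cR_i(L_i).
\]
Adding these inequalities and subtracting $2\lambda R([m])$ from both sides proves (b).  In (c), inequality \eqref{eq:profit} forces $t_i\ge\lambda\sum_jz_j\E[y_{ij}']$.  Summing over $I$ gives $R(J)\ge\lambda\sum_{j\in J}z_jY_j'\ge\lambda^2\sum_{j\in J}R_jY_j'/Y_j$.
\end{proof}

In the markets of Theorem~\ref{thm:lower}, the rule gives every position at least $(1-1/n)^2(1-\eps)^2$ of its benchmark recovery, however large $m$ is.

\subsection{Partial slashing}
\label{sec:partial}

For the rest of this section, allocators are risk neutral.  Let a slash have a random severity vector $\alpha\in[0,1]^m$, with $F=\{j:\alpha_j>0\}$.  Its law is arbitrary subject to $\E[\alpha_j]>0$, so fixed slash fractions are a special case.  Contracts, including those of the benchmark, must now also satisfy $y_{ij}\le\alpha_jW_i$.

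The rule extends as follows, with $\xi$ independent of $\alpha$.  Allocator $i$ serves positions in decreasing order of $c_{ij}$.  Position $j$ receives a weight $\omega_{ij}$, equal to the smaller of $\alpha_j$ and one minus the sum of the earlier weights, and is paid $\omega_{ij}c_{ij}$.  When $\alpha\in\{0,1\}^m$, this is Definition~\ref{def:rule}.  Priority shares now refer to the submodular function
\[
f(T)=\E\bigl[\min\{1,\alpha(T)\}\bigr].
\]

\begin{theorem}[Random slash fractions]
\label{thm:partial}
With risk-neutral allocators, the benchmark is $Y_j^\star=\min\{R_j,\Wbar\beta_j(R)\}$.  Theorem~\ref{thm:equilibrium} holds for the extended rule, and an equilibrium with $s<1$ satisfies $\lambda^2Y_j^\star\le Y_j\le\lambda^{-2}Y_j^\star$ for every $j$.
\end{theorem}

\begin{proof}
\emph{Step 1: the benchmark.}
Define $Y^\star$ by the formula, so that $z_j^\star=R_j/Y_j^\star=\max\{1,z_j(R)/\Wbar\}$.  Every base is a convex combination of the vectors of marginal increments of $f$ along orderings of $[m]$ \citep{edmonds1970}.  Each such vector is the expected weight vector of a fixed service order.  Mixing orders and scaling payments down therefore attains $Y^\star$.  Any contracts satisfy $Y(T)\le\Wbar f(T)$, so
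\[
\sum_j(z_j^\star-1)Y_j=\int_1^\infty Y(\{j:z_j^\star>t\})\,dt\le\Wbar\int_1^\infty f(\{j:z_j^\star>t\})\,dt.
\]
Equality holds at $Y^\star$ by tightness.  This is the first-order condition for maximizing the concave function $\sum_j(R_j\log Y_j-Y_j)$.

\step{Step 2: equilibrium prices.}
The loss equals $\max\{\omega\cdot c_i:0\le\omega\le\alpha,\ \omega([m])\le1\}$.  It is convex and continuous in exposure, which is all that Theorem~\ref{thm:equilibrium} uses.  The proof of Theorem~\ref{thm:single} applies with $\mu=1$ and $\hat\beta_j=\E[\omega_{ij}]$ on $S$, because every set $T$ has total weight at most $\min\{1,\alpha(T)\}$, with equality if it is served first.  In its Step 1, the set $T$ is served first and the other weights do not change, so the expected saving is at least $f(T)e^{-\tau}\bar\xi W\sqrt\delta$.  In its Step 2, the first-order condition becomes $\tilde\pi_j=\E[\omega_{ij}\,g(q_j,\xi_j)]$, and the higher clusters are served first.  In its Step 3, the set $T$ is served just after $S$ and has expected weight $f_S(T)$.  The remaining steps are unchanged.  Hence Theorem~\ref{thm:single} and \eqref{eq:budget} hold.

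\step{Step 3: comparison.}
Every position has an active allocator, so Theorem~\ref{thm:single}(iii) gives $z_j\ge1-\eps$.  Since $\pi\ge R/\Wbar$, Lemma~\ref{lem:comparison}(ii) gives $z\ge z(R)/\Wbar$.  Thus $z\ge(1-\eps)z^\star$.

Suppose that $\lambda z_k>z_k^\star=t\ge1$.  The set $U=\{j:\lambda z_j>t\}$ is tight for $\beta$, and $U'=\{j:z_j^\star>t\}$ is tight for $\beta(R)$.  By Lemma~\ref{lem:comparison}(i), $\beta$ has at least as much mass as $\beta(R)$ on $D=U\setminus U'\ni k$.  For $j\in D$, however, Theorem~\ref{thm:single}(ii) gives $X_j\ge(1-\eps)\Wbar$, and so
\[
\beta_j=\frac{R_j}{z_jX_j}<\frac{R_j}{t\Wbar}\le\beta_j(R).
\]
This contradiction shows that $\lambda z\le z^\star$, and \eqref{eq:ratio} completes the proof.
\end{proof}

\subsection{Comparison with unique stake}

\begin{corollary}[Protection against dilution]
\label{cor:unique}
Consider $n\ge2$ identical risk-neutral allocators and any law of $\alpha$.  Let $Y^U$ be the recoveries at an equilibrium under unique stake, where each claim $\alpha_jx_{ij}$ is paid in full.  The equilibrium of the largest-claim rule satisfies
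\[
Y_j\ge(1-1/n)^2(1-\eps)^2\,Y_j^U\qquad\text{for every }j.
\]
\end{corollary}

\begin{proof}
Since $s=1/n$, it suffices to show $Y^U\le Y^\star$.  Put $c=1-1/n$ and $d_j=f(\{j\})$.  Steps 2 and 3 of Theorem~\ref{thm:equilibrium} also apply on the sets $\cX_i(1)$, so the unique-stake equilibrium is positive and has equal shares.  Its first-order conditions give $X_j^U=cR_j/(d_j+\nu)$ for a multiplier $\nu\ge0$.  In particular $Y_k^U=d_kX_k^U\le R_k$.

Let $T=\{j:z_j(R)\ge z_k(R)\}$.  Tightness gives $R(T)\ge z_k(R)f(T)$, and $f(T)\ge d_j$ for $j\in T$.  Hence
\[
\Wbar\ge X^U(T)\ge\frac{c\,R(T)}{f(T)+\nu}\ge c\,z_k(R)\frac{f(T)}{f(T)+\nu}\ge c\,z_k(R)\frac{d_k}{d_k+\nu}.
\]
Multiplying by $\beta_k(R)$ gives $\Wbar\beta_k(R)\ge Y_k^U$.
\end{proof}

The gain can be large.  Take full slashing, an exchangeable law with marginal $p$ and pairwise correlation $\rho$, and equal rewards of at least $p\Wbar$.  Then $Y_j^\star=\Wbar\,\Prob(F\ne\emptyset)/m$, whereas $Y_j^U\le p\Wbar/m$.  The inequality $\Prob(F\ne\emptyset)\ge(\E|F|)^2/\E[|F|^2]$ gives
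\[
\frac{Y_j^\star}{Y_j^U}\ge\frac{1}{p+(1-p)\left[\rho+(1-\rho)/m\right]}.
\]
The bracket is the variance factor of \citet{zhang2026}.  For independent and sufficiently rare failures, the gain is close to $m$.

\section{Implications, Scope, and Limitations}
\label{sec:discussion}

\paragraph{The recovery rule can do what a cap cannot.}
Theorem~\ref{thm:lower} allows the designer to tune both the cap and the haircut to an exact covariance matrix, and the loss is still linear in $m$.  The largest-claim rule uses no statistical input.  By the same theorem, its unbounded slope cannot be replaced by any fixed finite slope.

\paragraph{Splitting a pool does not help.}
For fixed $F$ and $\xi$, the loss \eqref{eq:intro-rule} is convex and positively homogeneous in $(x_i,W_i)$, and hence subadditive.  Dividing capital and exposure among several wallets leaves rewards unchanged and never lowers the total payment in any scenario.

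\paragraph{Expected recovery is not guaranteed recovery.}
A junior position may receive nothing when it fails together with a senior one, even if the pool has capital left.  This can be efficient for services that value expected recovery.  It need not suit a service that requires a minimum payment in every scenario.  Slashes are also exogenous here, so the results say nothing about deterring deliberate attacks.

\paragraph{Scope.}
Allocators must share a correct belief about the law and optimize exactly.  When slashes are rare, priority is decided by very small differences in exposure and the incentives behind them are weak.  We have not analyzed approximate equilibria or background stake.  The guarantees become empty as one allocator comes to dominate a position.  The uniform bound for every position requires expected utility, so entropic and mean--variance costs are covered only by parts (b) and (c) of Theorem~\ref{thm:main}.  Partial slashing is treated only under risk neutrality.

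\section{Conclusion}
\label{sec:conclusion}

Efficient reuse of collateral requires priorities that depend on the joint law of slashing, and the covariance matrix does not determine them.  Informed allocators will select nearly the right priorities if each pays only its largest, slightly discounted claim.  When services value expected recovery and expected-utility allocators hold small shares, ordinary competition for proportional rewards then gives every service almost what a complete contingent market would.

\end{document}
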